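# A sharp threshold for the global convergence of variable metric methods that use the preceding iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlček and Lukšan introduced variable metric updates outside the Broyden class, with a correction parameter $|\sigma|\le\bar\sigma<1$ and a safeguard parameter $\lambda<1$. We study these updates with full memory and Wolfe line searches. If $\bar\sigma+\lambda<1$, Powell's convergence theorem extends to them, with complexity bounds, for convex functions that are bounded below and have a Lipschitz gradient. If $\bar\sigma+\lambda>1$ and there are at least three variables, the iterates can converge to a nonstationary point of a $C^\infty$ convex function with compact level sets. The same can happen for a uniformly convex function with a Lipschitz gradient. The case $\bar\sigma+\lambda=1$ is left open. For uniformly convex functions with a bounded continuous Hessian, all parameter values give convergence, which is superlinear if the Hessian is Lipschitz at the minimizer.

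## 1. Introduction

This paper determines how far the BFGS update can be corrected by vectors from the preceding iteration before global convergence on convex functions is lost.

A variable metric (VM) method for minimizing $f:\mathbb R^N\to\mathbb R$ produces points $x_{k+1}=x_k+s_k$, where $s_k=t_kd_k$, $d_k=-H_kg_k$, $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. With $f_k=f(x_k)$, the stepsize $t_k>0$ obeys the Wolfe conditions
$$
f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1}
$$
where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. Put $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k>0$. The subscripts $k-1$ and $k+1$ are often shortened to $-$ and $+$, and $k$ is dropped.

Vlček and Lukšan [12] proposed the update
$$
H_+=\frac{(1-\sigma^2)\,b}{\bar b^2}\,\bar s\bar s^T+\bar VH\bar V^T,\qquad \bar V=I-\frac{\bar s\bar y^T}{\bar b}, \tag{2}
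$$
where $\bar s=s-\sigma\sqrt{b/b_-}\,s_-$, $\bar y=y-\sigma\sqrt{b/b_-}\,y_-$ and $\bar b=\bar s^Ty$. It turns the condition $Hy_-=s_-$ into $H_+y=s$, and for $\sigma=0$ it is the BFGS update. They restrict $\sigma$ by
$$
|\sigma|\le\bar\sigma,\qquad \sigma\,s_-^Ty\le\lambda\sqrt{b\,b_-},\qquad \bar\sigma,\lambda\in(0,1), \tag{3}
$$
and prove convergence of a limited-memory version on uniformly convex functions. Their matrix bounds grow geometrically with the number of updates. They therefore give no information about the full-memory iteration, in which the condition $Hy_-=s_-$ actually holds.

For the BFGS method, Powell [11] proved convergence on convex functions under (1). Byrd, Nocedal and Yuan [3] extended this to the restricted Broyden class without DFP, and complexity bounds for BFGS are given in [6], [8]. The DFP method can fail on a uniformly convex function [9]. Multi-step and corrected updates [7], [12], [13] are harder to analyse, since the vector $\bar s$ used in the update is not the step that satisfies (1). We know of no analogue of Powell's theorem for (2).

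We show that such a theorem holds for $\bar\sigma+\lambda<1$, however the $\sigma_k$ are chosen, and is false for $\bar\sigma+\lambda>1$ when $N\ge3$. The counterexamples use a constant $\sigma$, follow the sign rule of [12], and satisfy the strong Wolfe conditions with any prescribed tolerance. For the value $\lambda=1/2$ used in [12], the threshold is $\bar\sigma=1/2$. This is also the end of the range recommended there, although that recommendation rests on limited-memory experiments.

Section 2 gives a new representation of (2) and a characterization of the family. Section 3 states the algorithm, Section 4 proves global and superlinear convergence, and Section 5 constructs the counterexamples.

## 2. The class of updates

We use the normalized quantities
$$
u=s/\sqrt b,\quad v=y/\sqrt b,\quad \alpha=u^Tv_-,\quad \beta=u_-^Tv,\quad B=H^{-1},\quad q=u^TBu .
$$
Thus $u^Tv=1$ and $\bar b=b(1-\sigma\beta)$, and the second condition in (3) reads $\sigma\beta\le\lambda$.

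Suppose that a symmetric matrix $H_+$ satisfies $H_+v=u$ and $H_+-H=c\,e^T+e\,c^T$ with $c^Tv\ne0$. These are the classical rank-two updates, see [5]. Then
$$
H_+=uu^T+P(H-uu^T)P^T,\qquad P=I-cv^T/c^Tv . \tag{4}
$$
Indeed, $(H_+-uu^T)v=0$ gives $H_+-uu^T=P(H_+-uu^T)P^T$, and $Pc=0$.

If $Hv_-=u_-$ and $\bar b\ne0$, then (2) is of this type with $c=u-\sigma u_-$. The form of $H_+-H$ is evident, and $\bar V^Tv=\sigma v_-$ yields
$$
H_+v=\sigma u_-+\frac{1-\sigma^2-\sigma(\beta-\sigma)}{1-\sigma\beta}\,c=u .
$$

The next lemma shows that (2) amounts to revising the preceding update and then applying an ordinary BFGS update.

**Lemma 2.1.** *Let $H$ be positive definite, $Hv_-=u_-$, $|\sigma|<1$ and $\sigma\beta\neq1$. Then $B_+=H_+^{-1}$ is the BFGS update, with the uncorrected pair $(s,y)$, of the positive definite matrix*
$$
\tilde B=B-v_-v_-^T+\frac{zz^T}{1-\sigma^2},\qquad z=v_--\sigma v . \tag{5}
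$$
*With $w=(v-\sigma v_-)/\sqrt{1-\sigma^2}$, $p=\tilde Bu$ and $\tilde q=u^Tp$, we have*
$$
B_+=B+ww^T-pp^T/\tilde q,\qquad p=Bu-v+(w^Tu)\,w, \tag{6}
$$
$$
\frac{\det B}{\det B_+}=\frac{(1-\sigma^2)\,\tilde q}{(1-\sigma\beta)^2},\qquad (1-\sigma^2)\,\tilde q\le\big(|\sigma|+\sqrt q\big)^2,\qquad \alpha^2\le q. \tag{7}
$$

*Proof.* Since $Pu=\sigma Pu_-$, relation (4) reads $H_+=uu^T+P\hat HP^T$, where
$$
\hat H=H-\sigma^2u_-u_-^T,\qquad \hat H^{-1}=B-v_-v_-^T+v_-v_-^T/(1-\sigma^2).
$$
Put $S=I-\sigma u_-v^T$, so that $\det S=1-\sigma\beta$. From $(B-v_-v_-^T)u_-=0$ we get $\tilde B=S^T\hat H^{-1}S$. Moreover $PS=I-uv^T$, because both sides annihilate $u$ and fix the vectors orthogonal to $v$. Hence
$$
H_+=uu^T+(I-uv^T)\tilde B^{-1}(I-vu^T),
$$
which is the BFGS update. Consequently $B_+=\tilde B+vv^T-pp^T/\tilde q$ and $\det B_+=\det\tilde B/\tilde q$.

Expanding (5) gives $\tilde B=B+ww^T-vv^T$, and (6) follows. The first relation in (7) follows from $\det\tilde B=(1-\sigma\beta)^2\det B/(1-\sigma^2)$. The last one is the Cauchy–Schwarz inequality for $\alpha=u^TBu_-$. It implies the middle one, because
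$$
(1-\sigma^2)\tilde q=\sigma^2-2\sigma\alpha+\sigma^2\alpha^2+(1-\sigma^2)q.\qquad\square
$$

The aim of [12] was to find updates that do not require the vector $Hy$, and (2) achieves this by being affine in $H$. Among rank-two updates there is no other affine choice.

**Theorem 2.1.** *Let $N\ge4$, $b>0$, $b_->0$, and let each of the pairs $s,s_-$ and $y,y_-$ be linearly independent. Let $H\mapsto H_+$ be an affine map on the symmetric positive definite matrices with $Hy_-=s_-$. Suppose that $H_+$ is always symmetric positive definite, $H_+y=s$ and $\operatorname{rank}(H_+-H)\le2$. Then the map is (2) for some $\sigma\in[-1,1]$ with $\bar b\ne0$.*

*Proof.* Let $\mathcal L$ be the linear span of the matrices $H_+-H$. All minors of order three vanish on their affine hull. By homogeneity and continuity they vanish on $\mathcal L$. Since $(H_+-H)y=s-Hy$, the space $\mathcal Ly$ contains the orthogonal complement of $y_-$, so $\dim\mathcal Ly\ge3$.

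We use the standard argument for matrix spaces of bounded rank. The space $\mathcal L$ contains a matrix $A$ of rank two, since otherwise all its elements would be proportional. After a congruence, $A=\operatorname{diag}(A_1,0)$ with $A_1$ nonsingular of order two. Partition $Z\in\mathcal L$ accordingly. For small $t$, the Schur complement
$$
tZ_{22}-t^2Z_{12}^T(A_1+tZ_{11})^{-1}Z_{12}
$$
of $A+tZ$ vanishes. Thus
$$
Z_{22}=0,\qquad Z_{12}^TA_1^{-1}Z_{12}=0,\qquad Z_{12}^TA_1^{-1}Z_{11}A_1^{-1}Z_{12}=0 .
$$
Some $Z_{12}$ is nonzero, because $\dim\mathcal Ly\ge3$. So $A_1$ is indefinite, and the range of each $Z_{12}$ lies on one of the two isotropic lines of $A_1^{-1}$. A vector space is not a union of two proper subspaces, so one line serves for all $Z$.

Choose coordinates in which this line is the first axis and $A_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The third identity says that the $(2,2)$ entry of $Z_{11}$ is zero whenever $Z_{12}\neq0$, and hence always. Therefore all elements of $\mathcal L$ have the form $c\,e^T+e\,c^T$ with a common vector $c$.

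Here $c^Tv\ne0$, since $\dim\mathcal Ly>1$, so (4) holds. Positive definiteness and $H_+v=u$ imply $H_+-uu^T\succeq0$. Letting $H\to u_-u_-^T$ in (4), we obtain $Pu_-u_-^TP^T\succeq Puu^TP^T$. Thus $Pu=\sigma Pu_-$ with $|\sigma|\le1$, and $c$ is parallel to $u-\sigma u_-$. $\square$

## 3. The algorithm

We assume throughout that no gradient $g_k$ is zero, and leave out the stopping test.

**Algorithm 3.1**

*Data:* Numbers $\bar\sigma,\lambda\in(0,1)$ and line search parameters $\varepsilon_1,\varepsilon_2$.

*Step 0: Start.* Choose $x_0$, and put $H_0=I$ and $k=0$.

*Step 1: Line search.* Put $d_k=-H_kg_k$. Find $t_k$ satisfying (1), taking $t_k=1$ whenever this value is admissible. Compute $x_{k+1}$, $y_k$ and $b_k$.

*Step 2: Parameter.* If $k=0$, put $\sigma_k=0$. Otherwise choose any $\sigma_k$ satisfying (3).

*Step 3: Update.* Compute $H_{k+1}$ from (2), increase $k$ by one and return to Step 1.

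By Lemma 2.1, all $H_k$ are positive definite. Relations (1)–(3) are invariant under linear changes of variables, so the choice $H_0=I$ loses no generality. The preference for $t_k=1$ is needed only for superlinear convergence.

Step 2 includes the rule of [12], which in the present setting gives $\sigma_k$ the sign of $\beta_k$ whenever $|\beta_k|>20|\alpha_k|$.

## 4. Global convergence

**Assumption 4.1.** *The function $f$ is convex, $f^*=\inf f$ is finite, and $\nabla f$ is Lipschitz continuous with a constant $L\ge1$.*

We follow the trace and determinant approach of [2], [11]. For BFGS it relies on the fact that a small value of $q$ multiplies $\det B$ by the large factor $1/q$. By (7), this self-correction disappears when $\sigma\ne0$: as $q\to0$, the factor tends to $(1-\sigma\beta)^2/\sigma^2$. The next lemma shows that a factor uniformly greater than one is enough.

**Lemma 4.1.** *Let Assumption 4.1 hold. Suppose that, for some $\eta\in(0,1/2)$ and all $k\ge k_0\ge1$,*
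$$
q_k<\eta^2\quad\Longrightarrow\quad|\sigma_k|+\sigma_k\beta_k\le1-2\eta . \tag{8}
$$
*Then there is a constant $C$, depending only on $\eta,\bar\sigma,\lambda,\varepsilon_1,\varepsilon_2$, such that*
$$
\sum_{k<n}\frac{f_k-f_{k+1}}{|g_k|^2}\ge\frac n{CL}\qquad\text{for all } n\ge C\big(k_0+N\ln(2L)\big). \tag{9}
$$

*Proof.* The constant $C$ may change from line to line. Convexity gives $|v_k|^2=|y_k|^2/b_k\le L$, so $|w_k|^2\le CL$. By (6),
$$
\operatorname{Tr}B_n+\sum_{k<n}|p_k|^2/\tilde q_k\le N+CLn . \tag{10}
$$
In particular, $\ln\det B_n\le N\ln(1+CLn/N)$.

Let $J=\{k<n:\ q_k\ge\eta^2\}$. By (7) and (8),
$$
\ln\frac{\det B_k}{\det B_{k+1}}\le2\ln\frac{|\sigma_k|+\eta}{|\sigma_k|+2\eta}\le-\eta\qquad\text{for } k\notin J,\ k_0\le k<n .
$$
By (3) and (7), the same logarithm is at most $C\sqrt{q_k}-\eta$ for $k\in J$, and at most $C-\eta$ for the remaining indices. Summation gives
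$$
C\sum_{k\in J}\sqrt{q_k}\ge\eta n-Ck_0-N\ln(1+CLn/N)\ge\eta n/2 \tag{11}
$$
for $n$ as in (9).

Put $T_k=|B_ku_k|^2/q_k=|g_k|^2/g_k^TH_kg_k$. For $k\in J$, (7) gives $\tilde q+1\le Cq$. Also $(w^Tu)^2=\tilde q+1-q$. The formula for $p$ in (6) therefore yields $T_k\le C(|p_k|^2/\tilde q_k+L)$. By (10), $\sum_{k\in J}T_k\le CLn$.

Finally, (1) implies $q_k=t_k|g_k^Ts_k|/b_k\le t_k/(1-\varepsilon_2)$, and hence
$$
(f_k-f_{k+1})/|g_k|^2\ge\varepsilon_1t_k/T_k\ge\varepsilon_1(1-\varepsilon_2)\,q_k/T_k .
$$
Now (9) follows from (11) and $\sum_Jq_k/T_k\ge(\sum_J\sqrt{q_k})^2/\sum_JT_k$. $\square$

**Theorem 4.1.** *Let Assumption 4.1 hold and let $\bar\sigma+\lambda<1$. There is a constant $C$, depending only on $\bar\sigma,\lambda,\varepsilon_1,\varepsilon_2$, such that Algorithm 3.1 satisfies the following bounds for all $n\ge CN\ln(2L)$.*

(a) $\min_{k<n}|g_k|^2\le CL(f_0-f^*)/n$.

(b) *If the set $\{x: f(x)\le f_0\}$ has finite diameter $R$, then $f_n-f^*\le CLR^2/n$.*

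(c) *If $f-\underline G|x|^2/2$ is convex for some $\underline G>0$, then $f_n-f^*\le(f_0-f^*)\exp(-\underline Gn/(CL))$.*

*Proof.* Condition (8) holds with $2\eta=1-\bar\sigma-\lambda$ and $k_0=1$. Let $\omega_k$ be the $k$-th term in (9) and let $\Delta_k=f_k-f^*$. Part (a) follows from $\sum\omega_k|g_k|^2\le\Delta_0$. In (b) we have $\Delta_k\le R|g_k|$, so $1/\Delta_{k+1}-1/\Delta_k\ge\omega_k/R^2$. In (c) we have $|g_k|^2\ge2\underline G\Delta_k$, so $\Delta_{k+1}\le(1-2\underline G\omega_k)\Delta_k$. $\square$

The number $q_k=t_k|g_k^Ts_k|/b_k$ is known after the line search. Choosing $\sigma_k=0$ whenever $q_k<\eta^2$ enforces (8). With this extra safeguard, the bounds (a)–(c) hold for all $\bar\sigma,\lambda\in(0,1)$, with $C$ depending also on $\eta$.

No extra safeguard is needed when $f$ is both uniformly convex and twice continuously differentiable.

**Theorem 4.2.** *Let $f$ have a continuous Hessian $G(x)$ with $\underline GI\preceq G(x)\preceq LI$, where $\underline G>0$. For all $\bar\sigma,\lambda\in(0,1)$, the points generated by Algorithm 3.1 converge R-linearly to the minimizer $x^*$. If in addition $\|G(x)-G(x^*)\|=O(|x-x^*|)$, then $t_k=1$ for all large $k$ and the convergence is Q-superlinear.*

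*Proof.* We have $\underline G|s_k|^2/2\le|g_k^Ts_k|\le(f_k-f_{k+1})/\varepsilon_1$, so $s_k\to0$. Let $G_k$ be the mean of the Hessian over the $k$-th step. The vectors $u_k$ are bounded, and $G$ is uniformly continuous on the level set. Hence
$$
\alpha_k-\beta_k=u_{k-1}^T(G_{k-1}-G_k)u_k\to0 .
$$
Since $|\alpha_k|\le\sqrt{q_k}$, condition (8) holds for large $k$ with $\eta=(1-\bar\sigma)/4$. R-linear convergence follows as in Theorem 4.1(c).

For the second assertion, change variables so that $G(x^*)=I$. The numbers $\epsilon_k=|v_k-u_k|+|v_{k-1}-u_{k-1}|$ are then summable. Put $r=Bu-v$ and $\psi(B)=\operatorname{Tr}B-\ln\det B$, as in [2]. By Lemma 2.1,
$$
\psi(B)-\psi(B_+)=\frac{|p|^2}{\tilde q}-|w|^2-\ln\tilde q+\ln\frac{(1-\sigma\beta)^2}{1-\sigma^2}, \tag{12}
$$
where $p=r+(w^Tu)w$ and $\tilde q=u^Tp$. The vectors $u$ and $w$ are bounded, the last term is bounded below, and $\tilde q\le|u||p|$. So there is $K$ such that (12) is at least $1$ whenever $|r|\ge K$ or $\tilde q\le1/K$.

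In the remaining case, regard (12) as a function of $r,u,v,u_-,v_-$. Replace $u$ and $v$ by $u/|u|$, replace $u_-$ and $v_-$ by $u_-/|u_-|$, and replace $r$ by its component orthogonal to $u_-$. Since $r^Tu_-=\alpha-\beta=O(\epsilon_k)$, all arguments change by $O(\epsilon_k)$. For large $k$, so does the value of (12).

For the new arguments put $a=(1-\sigma\alpha)^2/(1-\sigma^2)$ and $\theta=r^Tu$. Then $\tilde q=a+\theta$ and $|p|^2-\tilde q|w|^2=|r|^2+\theta$, so (12) becomes
$$
\frac{|r|^2-\theta^2/a}{a+\theta}+\frac\theta a-\ln\Big(1+\frac\theta a\Big). \tag{13}
$$
Here $\theta^2\le(1-\alpha^2)|r|^2\le a|r|^2$, because $a-(1-\alpha^2)=(\alpha-\sigma)^2/(1-\sigma^2)$. The numbers $a$, $1/a$ and $\theta$ are bounded, so (13) is at least a positive constant times $|r|^2$.

In all cases we have, for large $k$,
$$
\psi(B_{k+1})\le\psi(B_k)-C^{-1}\min(1,|r_k|^2)+C\epsilon_k .
$$
As $\psi>0$, this gives $r_k\to0$, that is, $|(B_k-G(x^*))s_k|/|s_k|\to0$. By the Dennis–Moré theorem [5], this limit and $x_k\to x^*$ imply that the unit step eventually satisfies (1), and that taking it gives Q-superlinear convergence. $\square$

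## 5. Failure above the threshold

**Theorem 5.1.** *Let $\bar\sigma+\lambda>1$, $N\ge3$ and $\tau>0$, and let $\varepsilon_1,\varepsilon_2$ be any admissible line search parameters. Consider either of the following classes:*

(a) *convex $C^\infty$ functions with bounded Hessian and compact level sets;*

(b) *uniformly convex functions with a Lipschitz gradient.*

*The class contains a function on which a run of Algorithm 3.1 converges to a nonstationary point. In this run $|g_{k+1}^Ts_k|\le\tau|g_k^Ts_k|$ for all $k$, and $\sigma_k=-\bar\sigma$ and $\beta_k<-20|\alpha_k|$ for all $k\ge1$.*

As in the nonconvex BFGS examples [4], [10], we first construct the iterates and then a function that fits them. We work in $\mathbb R^3$ and call a vector *horizontal* if its third component is zero. Horizontal vectors are written as pairs. All $y_k$ will be horizontal, while all $g_k$ will have third component $1$.

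Since $\bar\sigma+\lambda>1$, we can fix $E>0$ and $\rho\in(1/2,1)$ such that
$$
1-\bar\sigma<\bar\sigma E<\lambda,\qquad \kappa:=(1-\bar\sigma E)/\bar\sigma<1,\qquad \kappa^5<\rho^4 . \tag{14}
$$
The iterations form blocks of five, and we write $k=5j+i$ with $0\le i\le4$. In case (a) put $\mu_j=\rho^j(1+j/j_0)^2$, where $j_0>0$ and $(1+1/j_0)^2\le1/\rho$. In case (b) put $\mu_j=1$. In both cases $\rho\le\mu_{j+1}/\mu_j\le1$.

**Lemma 5.1.** *For every $c>0$ there are horizontal vectors $v_k$, $k\ge-1$, and numbers $c_k$, $k\ge0$, such that*
$$
v_{k+1}+Ev_k=c_kv_{k-1},\qquad v_{5j}=\mu_j(1,0),\qquad v_{5j+1}=\mu_j(0,1),
$$
$$
c_{5j}=c,\qquad |c_{5j}\cdots c_{5j+4}|=(\mu_{j+1}/\mu_j)^2 .
$$
*The numbers $c_k$, the $2\times2$ matrices $[v_{k-1},v_k]/\mu_j$, and their inverses have bounds depending only on $E,c,\rho$.*

*Proof.* Let $\mu=\mu_{j+1}/\mu_j$ and let $\theta$ be the negative root of
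$$
E^2\theta^2+(\mu/c-E^3)\,\theta=E^3\mu/\big(c(c+E^2)\big).
$$
Define $v_{5j-1},\dots,v_{5j+3}$ as $\mu_j$ times
$$
(E,1)/c,\quad(1,0),\quad(0,1),\quad-\big(\theta(c+E^2)/E,\;E\big),\quad\theta\,(c+E^2,\;E).
$$
Substitution verifies the recurrence, with $c_{5j},\dots,c_{5j+4}$ equal to
$$
c,\quad-\theta(c+E^2)/E,\quad E(\theta-E),\quad-(\mu/c+E^2\theta)/E,\quad\mu/(c\theta).
$$
The identity $\det[v_k,v_{k+1}]=-c_k\det[v_{k-1},v_k]$ gives the product formula. In particular, all $c_k$ and all these determinants are nonzero. The bounds follow by continuity in $\mu\in[\rho,1]$. $\square$

Let $\gamma_0=1$ and $\gamma_1,\dots,\gamma_4\in(0,1)$. Take $c=1/(\bar\sigma\gamma_1)$ in Lemma 5.1, and put
$$
\nu_0=E\gamma_1,\qquad \nu_i=\gamma_{i+1}/\bar\sigma\quad(i=1,2,3),\qquad\nu_4=0,\qquad\delta_j=\delta\rho^j .
$$
The constants in the next lemma may depend on the $\gamma_i$, but not on $k$ or $\delta$.

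**Lemma 5.2.** *For all small $\delta>0$ there are vectors $u_k,g_k$ and positive definite matrices $B_k$, $k\ge0$, with the following properties.*

(i) *$u_k^Tv_k=1$, and $B_{k+1}$ is the update (6) of $B_k$ with $\sigma=-\bar\sigma$.*

(ii) *The third component of $g_k$ is $1$, the vector $g_{k+1}-g_k$ is a multiple of $v_k$, and $B_ku_k=-\pi_kg_k$ with $0<\pi_k=O(\delta_j)$.*

(iii) *$\alpha_k=O(\delta_j^2)$, $\beta_k=-E+O(\delta_j^2)$, and*
$$
g_k^Tu_k=-\gamma_i\delta_j+O(\delta_j^3),\qquad g_{k+1}^Tu_k=\nu_i\delta_j+O(\delta_j^3).
$$

*Proof.* At stage $k$ we are given $u_{k-1}$ and a matrix
$$
B_k=v_{k-1}v_{k-1}^T+W_k\big(X_kX_k^T+h_k^2\,n_kn_k^T\big),\qquad n_k=v_k+E_kv_{k-1}. \tag{15}
$$
Here $E_k=-v_k^Tu_{k-1}$, the vector $X_k$ is orthogonal to $u_{k-1}$ and has third component $1$, and
$$
0<W_k\le1,\qquad |E_k-E|\le K_1\delta_j^2,\qquad 0<h_k\le K_2\delta_j^2,\qquad h_{5j}\le\delta_j^2 . \tag{16}
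$$
The constants are $K_0=1+\max_i\nu_i$, $K_1=2K_0\rho^{-2}\sup|c_k|$ and $K_2=\max(1,\sup|c_k|^{-4})$. Note that $B_ku_{k-1}=v_{k-1}$.

We start from $W_0=1$, $X_0=(0,0,1)^T$, $h_0=\delta^2$ and the horizontal vector $u_{-1}$ with $v_{-1}^Tu_{-1}=1$ and $v_0^Tu_{-1}=-E$.

*The gradient and the step.* Define positive numbers $A_k,A_k'$ by $A_kA_k'=h_k^2$ and
$$
A_k=\gamma_i\delta_j\ \text{ if } i\ne1,\qquad A_k'=\gamma_1\delta_j\ \text{ if } i=1 .
$$
The other of the two numbers is $O(\delta_j^3)$. For a parameter $\xi=\xi_k$ with $|\xi|\le K_0\delta_j$, to be fixed below, put
$$
g_k=X_k-A_k'n_k+\xi v_{k-1},\qquad a=\frac{A_k}{1+E_kW_kA_k\xi},\qquad\alpha=-W_ka\xi . \tag{17}
$$
Define $u_k$ by $v_{k-1}^Tu_k=\alpha$, $v_k^Tu_k=1$ and $X_k^Tu_k=-a$. Then $n_k^Tu_k=1+E_k\alpha=a/A_k$, and (15) gives $B_ku_k=-W_ka\,g_k$. Furthermore,
$$
g_k^Tu_{k-1}=\xi,\qquad g_k^Tu_k=-a-A_k'a/A_k+\xi\alpha=-\gamma_i\delta_j+O(\delta_j^3).
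$$
For small $\delta$ we have $|\alpha|\le2K_0\delta_j^2$. Lemma 5.1 gives
$$
E_{k+1}=E-c_k\alpha,\qquad n_{k+1}=c_k(v_{k-1}-\alpha v_k),
$$
so $E_{k+1}$ satisfies (16).

*The new matrix.* In (5) we now have $z=v_{k-1}+\bar\sigma v_k$, so $z^Tu_k=\bar\sigma+\alpha$. The vectors
$$
\hat X=X_k+\frac{a}{\bar\sigma+\alpha}\,z,\qquad
\hat n=n_k-\frac{a/A_k}{\bar\sigma+\alpha}\,z=-\frac{1-\bar\sigma E_k}{c_k(\bar\sigma+\alpha)}\,n_{k+1}
$$
are orthogonal to $u_k$. By Lemma 2.1, the quadratic form of $B_{k+1}-v_kv_k^T$ at $x$ is $\min_t\,(x+tu_k)^T\tilde B(x+tu_k)$. With $\zeta=z^T(x+tu_k)/(\bar\sigma+\alpha)$ as the variable, this is
$$
\min_\zeta\Big\{W_k(\hat X^Tx-a\zeta)^2+W_kh_k^2\big(\hat n^Tx+\zeta a/A_k\big)^2+\frac{(\bar\sigma+\alpha)^2}{1-\bar\sigma^2}\,\zeta^2\Big\}.
$$
Hence $B_{k+1}-v_kv_k^T=W_kY(I-\vartheta\,ee^T)Y^T$, where
$$
Y=[\hat X,\,h_k\hat n],\qquad e=(-a,\;h_ka/A_k)^T,\qquad \frac1\vartheta=|e|^2+\frac{(\bar\sigma+\alpha)^2}{(1-\bar\sigma^2)W_k}.
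$$
Thus $\vartheta\,ee^T=O(\delta_j^2)$. The $LDL^T$ factorization of the $2\times2$ matrix $I-\vartheta\,ee^T$ brings $B_{k+1}$ to the form (15), with
$$
W_{k+1}=W_k(1-\vartheta a^2),\qquad X_{k+1}=\hat X+O(\delta_j^2)\,h_k\hat n,\qquad h_{k+1}=\frac{\kappa h_k}{|c_k|}\big(1+O(\delta_j^2)\big).
$$
For small $\delta$ we get $h_{k+1}\le h_k/|c_k|$. Over a whole block, $h_k$ is multiplied by at most $\kappa^5\rho^{-2}(1+O(\delta^2))\le\rho^2$, by (14). So (16) is preserved.

*The choice of $\xi$.* The vector $g_{k+1}-g_k$ given by (17) is horizontal. In the basis $v_{k-1},v_k$, its first coefficient does not depend on $\xi_{k+1}$. This coefficient vanishes exactly when an equation of the form
$$
\xi=A_k/\bar\sigma+EA_k'-c_kA_{k+1}'+O(\delta_j^3) \tag{18}
$$
holds, whose right-hand side is continuous in $\xi$.

For $i=0$ the right-hand side is $(1/\bar\sigma-c\gamma_1)\delta_j+O(\delta_j^3)=O(\delta_j^3)$. For $i\ge1$ it is $\nu_{i-1}\delta_j+O(\delta_j^3)$. It therefore maps $[-K_0\delta_j,K_0\delta_j]$ into itself, and we take $\xi_k$ to be a fixed point. This completes the induction. The last estimate in (iii) follows from $g_{k+1}^Tu_k=\xi_{k+1}$. $\square$

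Now define
$$
\sqrt{b_k}=(g_{k+1}-g_k)^Tu_k=(\gamma_i+\nu_i)\delta_j+O(\delta_j^3)>0,\qquad s_k=\sqrt{b_k}\,u_k .
$$
Then $y_k=g_{k+1}-g_k=\sqrt{b_k}\,v_k$ and $s_k^Ty_k=b_k$. Starting from any $x_0$ and $f_0$, put
$$
x_{k+1}=x_k+s_k,\qquad f_{k+1}=f_k+\tfrac12(g_k+g_{k+1})^Ts_k . \tag{19}
$$

**Lemma 5.3.** *The numbers $\gamma_1,\dots,\gamma_4$ and $\delta$ can be chosen so that (1) holds, $|g_{k+1}^Ts_k|\le\tau|g_k^Ts_k|$, and, for some $c_*>0$,*
$$
f_l-f_k-g_k^T(x_l-x_k)\ge c_*\delta_j^2\qquad\text{for all } k\ne l,\quad j=\lfloor\min(k,l)/5\rfloor . \tag{20}
$$

*Proof.* We may assume $\tau\le\min(\varepsilon_2,1-2\varepsilon_1)$. We choose $\gamma_1,\gamma_2,\gamma_3,\gamma_4,\delta$ in this order, each small enough in terms of the preceding ones. Then
$$
|g_{k+1}^Ts_k|/|g_k^Ts_k|=\nu_i/\gamma_i+O(\delta^2)\le\tau,
$$
which together with (19) gives (1).

Let $\mathcal I$ be the set of indices $m$ with $\min(k,l)\le m<\max(k,l)$. By (19), the left-hand side of (20) equals
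$$
\tfrac12\sum_{m\in\mathcal I}b_m+\sum y_{m'}^Ts_m . \tag{21}
$$
The second sum runs over the pairs in $\mathcal I$ with $m'<m$ if $k<l$, and over those with $m'>m$ if $k>l$. Only the horizontal parts $s_m^{\rm h}$ of the steps enter. Call an index *long* if it is divisible by five, and *short* otherwise.

Suppose first that $\mathcal I$ contains only short indices, so that it lies in one block. By Lemma 5.1, $|y_{m'}^Ts_m|\le C\sqrt{b_{m'}b_m}$, where $C$ depends only on $E,c,\rho$. Our order of choices makes the ratios $b_{m+1}/b_m$ within a block as small as we wish once $c$ is fixed, for short $m$. Hence (21) is at least a quarter of its first $b_m$, which proves (20) in this case.

Suppose next that $\mathcal I$ contains a long index. For $m$ in block $j'$, consider the scaled vectors
$$
y_m/(\delta_{j'}\mu_{j'})\qquad\text{and}\qquad s_m^{\rm h}\,\mu_{j'}/\delta_{j'} .
$$
Up to $O(\delta^2)$, they are $(1+\nu_0)(1,0)$ and $(1+\nu_0)(1,-E)$ for $m=5j'$. For $m=5j'+1$ both are $(\gamma_1+\nu_1)(0,1)$. For $m=5j'+i$ with $i\ge2$, their norms are at most $C(\gamma_i+\nu_i)$. We can therefore make them arbitrarily close to $(1,0)$ and $(1,-E)$ for long indices, and arbitrarily small for short ones.

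Divide $\mathcal I$ into intervals that contain one long index each, attaching any initial short indices to the first long one. Each interval has at most eight short indices, and the scale factors of adjacent blocks differ by a factor of at most $4$. Two different intervals contribute to (21) a product $(\sum y_{m'})^T(\sum s_m)$, which is positive. An interval with long index $5j'$ contributes at least $\delta_{j'}^2/4$ by itself. For the first interval $j'\le j+1$, and (20) follows. $\square$

*Proof of Theorem 5.1.* All parameters are now fixed. We have $|y_k|=O(\delta_j\mu_j)$, so $g_k$ tends to a vector $g_\infty$ with third component $1$. Also $|s_k^{\rm h}|=O(\delta_j/\mu_j)$, and the third component of $s_k$ is $g_k^Ts_k-g_k^Ts_k^{\rm h}$. Hence $|s_k|=O(\delta_j/\mu_j)$. These bounds are summable in both cases, so $x_k$ converges.

*The function in case (b).* We use the following extension theorem [1]. Suppose that values and gradients prescribed on an arbitrary set satisfy
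$$
f_l-f_k-g_k^T(x_l-x_k)\ge|g_l-g_k|^2/(2M)
$$
for some $M>0$ and all pairs of points. Then they are the values and gradients of a convex function with a Lipschitz gradient.

Here $|x_l-x_k|+|g_l-g_k|=O(\delta_j)$, with $j$ as in (20). For small $\underline G>0$, the theorem thus applies to the data $f_k-\underline G|x_k|^2/2$ and $g_k-\underline Gx_k$. Adding $\underline G|x|^2/2$ to the resulting function gives $f$.

*The function in case (a).* Put $\ell_k(x)=f_k+g_k^T(x-x_k)$ and $\eta_k=c_*\delta_j^2/3$. Let $\zeta_0,\zeta_1,\dots$ be independent random variables with an even $C^\infty$ density $\chi$ supported in $[-1,1]$. The functions
$$
F_m(x)=\mathbb E\,\max_{k\le m}\big(\ell_k(x)+\eta_k\zeta_k\big)
$$
are convex and smooth, and have a common Lipschitz constant. By (20), $F_m=\ell_k$ near $x_k$ for every $k\le m$.

Subtracting $g_\infty^Tx$ from all the $\ell_k$ does not alter $F_{m+1}-F_m$. Hence
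$$
F_{m+1}(x)-F_m(x)=\int\Big(\max_{k\le m+1}\theta_k-\max_{k\le m}\theta_k\Big)\prod_{k\le m+1}\frac1{\eta_k}\,\chi\Big(\frac{\theta_k-\ell_k(x)+g_\infty^Tx}{\eta_k}\Big)\,d\theta .
$$
Let $x$ range over a bounded set. On the support of the product, the first factor is at most
$$
|\ell_{m+1}(x)-\ell_m(x)|+2\eta_m=\big|y_m^T\big(x-\tfrac12(x_m+x_{m+1})\big)\big|+2\eta_m=O(m^2\rho^{2m/5}).
$$
Since $|g_k-g_\infty|/\eta_k=O(1+k^2)$, every $x$-derivative of order $d$ of the product has $L^1(d\theta)$ norm $O(m^{3d})$. Therefore $F_m$ converges locally uniformly, with all derivatives, to a convex Lipschitz function $F\in C^\infty$ with $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$.

For large $R$, the convex $C^\infty$ function
$$
f(x)=\mathbb E\max\big(F(x)+\zeta_0,\;|x|^2-R\big)
$$
equals $F$ near all the $x_k$, and equals $|x|^2-R$ outside a ball. It belongs to class (a).

*The run.* The directions are $d_k=u_k/\pi_k$, and $|u_k|\ge1/|v_k|$, so $|d_k|\to\infty$. In both cases the level sets are bounded. Hence the unit step is inadmissible for all $k\ge k_1$ if $k_1$ is large. By Lemma 5.2(iii) and (14), we may also assume that $-\bar\sigma\beta_k<\lambda$ and $\beta_k<-20|\alpha_k|$ for $k\ge k_1$.

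Replace $B_{k_1}$ by
$$
B_{k_1+1}-v_{k_1}v_{k_1}^T+g_{k_1}g_{k_1}^T .
$$
This matrix is positive definite, and its BFGS update is $B_{k_1+1}$. Its search direction is $u_{k_1}/|g_{k_1}^Tu_{k_1}|$, for which the unit step is again inadmissible when $k_1$ is large. A linear change of variables turns it into $I$ and preserves both function classes.

The points $x_k$, $k\ge k_1$, now form a run of Algorithm 3.1, and the gradient at their limit is nonzero. For $N>3$, add the squares of the remaining variables to $f$ and start these variables at zero. $\square$

Theorem 5.1 shows that, above the threshold, neither uniform convexity nor the continuous Hessian can be dropped from Theorem 4.2. On the line $\bar\sigma+\lambda=1$, Theorem 4.2 and the extra safeguard of Section 4 still apply. Convergence of the unmodified method on this line under Assumption 4.1 alone is not decided here.
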